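# An Exact Storage–Bandwidth Frontier for Static Placement in Kelly Cache Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Kelly cache networks whose queues may be overloaded unless the right objects are cached. Routes are fixed, placements are static, every cache has $c$ slots, and every request meets at most $h$ caches. Suppose that a stable placement exists, and that an algorithm may use $c'\ge c$ slots per cache and links that are $\beta\ge1$ times faster. For all fixed $h,c,c'$ and rational $\beta$, we show that, unless P = NP, the network can be stabilized in polynomial time if and only if
$$\frac{hc}{c'+1}+\frac1\beta\le 1 .$$
When this holds, one can also come within a factor $1+\varepsilon$ of the optimal delay of the original network. When it fails, stabilization is NP-hard even with one server, identical links, unit request rates, and shortest-path routes. For caches of polynomial size, enlarged by a fixed factor $\alpha$, the frontier is $h/\alpha+1/\beta=1$.

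## I. Introduction

Kelly cache networks, introduced by Mahdian, Moharrer, Ioannidis, and Yeh [1], are multi-class queueing networks [2] in which nodes store objects. A request travels towards a server and is answered by the first node that holds its object. The placement of objects therefore determines the load on every queue and, with it, whether the network has a steady state.

Mahdian et al. approximate the optimal *caching gain* within a factor arbitrarily close to $1-1/e$. This gain is the cost saved by adding objects to a stable placement, which must be supplied to the algorithm. They ask whether deciding that a stable placement exists is NP-hard, and whether the set of demands that admit one can be approximated.

We determine how much extra storage and bandwidth is needed to dispense with the supplied placement. Suppose that caches have $c$ slots and that each fixed route contains at most $h$ caches. We allow the algorithm $c'$ slots per cache and multiply all service rates by $\beta$. The answer is governed by the inequality
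$$\frac{hc}{c'+1}+\frac1\beta\le1. \tag{1}$$

Our results are of three kinds. First, under (1), a simple rounding algorithm stabilizes the enlarged network whenever the original can be stabilized. Its delay is at most $1+\varepsilon$ times the original optimum.

Second, and this is our main result, *for every fixed choice of parameters violating (1), stabilization is NP-hard*. For example, with two 3-slot caches per route and doubled link speeds, 11 slots suffice, whereas with 10 the problem is NP-hard. Without extra storage, and unless P = NP, the best approximation factor for the stability region is exactly $c+1$ when $h=1$, and no constant factor is possible when $h\ge2$.

Third, *the obstruction is not caused by small caches*. For fixed $h,\alpha,\beta$ with $h/\alpha+1/\beta>1$, stabilization with $\alpha$ times the storage remains NP-hard when cache sizes are nearly linear in the size of the network.

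Sec. II discusses earlier work, and Sec. III defines the problem. The algorithm is in Sec. IV, and the two lower bounds are in Secs. V and VI. Sec. VII lists open problems. Longer proofs appear in the appendices.

## II. Related Work

Our starting point is [1]. Özcan et al. [3] sharpen its gradient estimator, for networks that are stable with empty caches. Later work handles overload by changing the problem. Kamran et al. [4] combine probabilistic placement with admission control, and Li and Ioannidis [5] merge identical responses inside queues. For joint caching and routing under link capacities, Li et al. [6] give a primal-dual heuristic, while Xie et al. [7] give complexity results and approximation algorithms for special cases. That it is NP-hard to serve all requests from caches goes back to Shanmugam et al. [8]. We know of no earlier result that determines the tradeoff between storage and bandwidth for stabilization.

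Our algorithm uses standard ideas: the relaxation of [8], [9] and filtering in the manner of Lin and Vitter [10]. The contribution is the proof that no polynomial-time algorithm improves on it.

The first lower bound builds on promise constraint satisfaction. Austrin, Guruswami, and Håstad [11] found a sharp threshold for satisfiability with slack. Ficak et al. [12] classified symmetric Boolean problems, and Brandts, Wrochna, and Živný [13] extended the threshold of [11] to larger domains. Our intermediate constraint problem is essentially of the type in [12] when $h=1$, and of the type in [13] when its link variables are removed. In general it has two kinds of variables with unrelated amounts of slack. We borrow from [11], [13] the strategy of decoding from small sets of labels, of which only a few can be pairwise disjoint. The new step is Lemma 3, which produces such sets at every point outside (1).

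The second lower bound uses biased long codes, as in reductions for vertex cover [14], [15], together with a coupling due to Marton [16]. As $\beta\to\infty$, its threshold tends to $\alpha=h$. This is the threshold for vertex cover in $h$-uniform hypergraphs under the Unique Games Conjecture [17]; a recent preprint removes the conjecture for graphs [18]. Our proof needs only ordinary Label Cover.

## III. Model

### A. Kelly Cache Networks

**Network and Requests.** We follow [1]. Each edge $e$ of a symmetric directed graph $G(V,E)$ is an M/M/1 queue with service rate $\mu_e>0$. Objects have equal size and form a catalog $\mathcal C$. Some nodes are *caches*, each with $c\ge1$ slots, and the others have no slots. Each object is also held permanently by its designated servers. A request class $r\in\mathcal R$ asks for object $i^r$ at Poisson rate $\lambda^r$, along a given simple path $p^r$ that ends at its first designated server for $i^r$. Responses retrace the path, and only responses load the queues. All rates are rational.

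**Loads and Depth.** A *placement* is a binary vector $\mathbf x$ that respects the cache sizes, where $x_{vi}=1$ if cache $v$ stores object $i$. For $e=(u,v)$, let $\mathcal R_e$ be the set of requests whose path contains $(v,u)$. For $r\in\mathcal R_e$, let $P_e^r$ be the set of caches on $p^r$ from its source up to and including $v$. The load of $e$ is
$$\rho_e(\mathbf x)=\frac1{\mu_e}\sum_{r\in\mathcal R_e}\lambda^r\prod_{w\in P_e^r}(1-x_{wi^r}). \tag{2}$$
The *depth* of the network is $\max_{e,r}|P_e^r|$.

**Stability and Delay.** A placement is *stable* if all loads are below 1. The expected number of packets is then
$$C(\mathbf x)=\sum_{e\in E}\phi(\rho_e(\mathbf x)),\qquad \phi(\rho)=\frac{\rho}{1-\rho},$$
and the expected delay is $C(\mathbf x)/\|\boldsymbol\lambda\|_1$ [1]. Unstable placements have infinite delay. The *stability region* $\Lambda$ is the set of rate vectors $\boldsymbol\lambda$ that admit a stable placement.

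### B. Stabilization with Extra Resources

For an integer $c'\ge c$ and a rational $\beta\ge1$, the *$(c',\beta)$-augmented network* has $c'$ slots in each cache and service rates $\beta\mu_e$. No new caches are created. We study the following promise problem.

> **Stable$(h,c,c',\beta)$.** Given a network of depth at most $h$ with $c$-slot caches, distinguish between:
>
> YES: $\boldsymbol\lambda\in\Lambda$.
>
> NO: the $(c',\beta)$-augmented network has no stable placement.

Stability of a given placement can be checked using (2). Hence, hardness of this problem also rules out efficiently finding a stable augmented placement on YES instances.

Our lower bounds hold for a restricted class. We call a network *plain* if all arrival rates are 1, all service rates are equal, a single server holds the whole catalog, and every request follows a minimum-hop path to that server. Different requests may break ties between such paths differently.

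## IV. A Rounding Algorithm

We relax (2) to the following linear constraints:
$$
\begin{gathered}
0\le y_{vi}\le1,\qquad \sum_{i\in\mathcal C}y_{vi}\le c\quad\text{for every cache }v,\\
z_e^r\ge\max\Big\{0,\;1-\sum_{v\in P_e^r}y_{vi^r}\Big\},\qquad
\tilde\rho_e=\frac1{\mu_e}\sum_{r\in\mathcal R_e}\lambda^rz_e^r .
\end{gathered}\tag{3}
$$
Every placement $\mathbf x$ of the original network gives a solution with $\mathbf y=\mathbf x$ and $\tilde\rho_e=\rho_e(\mathbf x)$.

**Lemma 1.** *Assume (1) and depth at most $h$. Given a solution of (3), let $\mathbf x$ store at each cache $v$ the $c'$ objects with the largest $y_{vi}$, or all objects if there are fewer. Then $\rho_e(\mathbf x)/\beta\le\tilde\rho_e$ for every $e$.*

*Proof.* If $v$ does not store $i$, then $y_{vi}\le c/(c'+1)$. So if no cache in $P_e^r$ stores $i^r$, then $z_e^r\ge1-hc/(c'+1)\ge1/\beta$. Sum over these requests. ∎

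The left side in Lemma 1 is the load in the augmented network. Since the bound holds edge by edge, it preserves every non-decreasing cost of the loads. For delay, we obtain the following theorem, proved in Appendix A.

**Theorem 1.** *Assume (1) and depth at most $h$. A deterministic algorithm, polynomial in the input size and $1/\varepsilon$, either correctly reports that $\boldsymbol\lambda\notin\Lambda$ or returns a stable placement for the $(c',\beta)$-augmented network. The expected delay of that placement is at most $1+\varepsilon$ times the minimum in the original network. The parameters $h,c,c',\beta$ may be part of the input.*

## V. Hardness Outside the Frontier

**Theorem 2.** *Fix integers $h\ge1$ and $c'\ge c\ge1$, and a rational $\beta\ge1$, that violate (1). Then* Stable$(h,c,c',\beta)$ *is NP-hard, even for plain networks.*

### A. Access Systems

We first separate the choice of topology from the rest of the reduction. An *access system* consists of caches $v_1,\dots,v_N$, a catalog, and a list of *bundles*. A bundle is an $M$-tuple of *routes*. A route is a pair $(i,P)$, where $i$ is an object and $P$ is a set of at most $h$ caches. It *misses* if no cache in $P$ stores $i$. Entries of tuples are always counted with multiplicity.

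**Lemma 2.** *Given an access system and a rational $\mu>0$, one can build in polynomial time a plain network of depth at most $h$, with the same caches and catalog and with service rate $\mu$, that has the following property. Each bundle has an edge whose load is its number of missing routes divided by $\mu$. Every other edge has load at most $1/\mu$.*

*Proof.* Arrange nodes in levels $1,\dots,2N+3$. Put $v_j$ on level $2j$, one cacheless gateway per bundle on level $2N+2$, and the server on level $2N+3$.

For each entry $(i,P)$ of each bundle, create a unit-rate request for $i$ whose path has one node on every level. The path uses the caches of $P$, the bundle's gateway, and the server. On all remaining levels it uses new cacheless nodes. The edges of the graph are those of these paths, in both directions.

Edges join consecutive levels, so all these paths are shortest. Each edge below the gateways has a private endpoint on an odd level, and so carries at most one request class. The edge from the server to a gateway carries exactly the missing routes of that bundle. ∎

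### B. A Constraint Problem with Two Kinds of Slack

A *Label Cover* instance is a biregular bipartite graph with sides $U,W$ and no isolated vertices, together with a map $\pi_{uw}:[k]\to[k]$ for each edge. A labeling $\sigma:U\cup W\to[k]$ satisfies $(u,w)$ if $\pi_{uw}(\sigma(u))=\sigma(w)$. The *value* of the instance is the largest fraction of edges satisfied by one labeling.

**Theorem 3** (Arora et al. [19], Raz [20]; see [13, Sec. 4]). *For every $\delta>0$ there is a $k$ for which it is NP-hard to distinguish instances of value 1 from instances of value less than $\delta$.*

**Parameters.** Let $m=\max\{c'+1,hc\}$. Since (1) fails, $hc/m+1/\beta>1$. Choose a positive integer $J$ with $1/J<hc/m+1/\beta-1$, and set
$$M=Jm,\qquad b=J(m-hc)+hc,\qquad t=J(m+h).$$
Then $b\ge1$ and
$$\frac bM\le1-\frac{hc}m+\frac1J<\frac1\beta. \tag{4}$$
We apply Theorem 3 with $\delta=1/((m+M)t^2)$.

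**Variables and Clauses.** For each $u\in U$ and $S\subseteq[k]$, introduce a *cache variable* $X_{u,S}$ and a *link variable* $Z_{u,S}$. Both are meant to express that $\sigma(u)\in S$. For all $u$ and all $S_1,\dots,S_h\subseteq[k]$, include the clause
$$X_{u,S_1}\vee\dots\vee X_{u,S_h}\vee Z_{u,T},\qquad T=[k]\setminus(S_1\cup\dots\cup S_h). \tag{5}$$

**Constraints.** Call a tuple of pairs $(u_j,S_j)$ *$d$-light* if the $u_j$ have a common neighbor $w$ such that every labeling satisfying all edges $(u_j,w)$ has $\sigma(u_j)\in S_j$ for at most $d$ indices $j$. Each $c$-light $m$-tuple gives a *cache constraint* $(X_{u_j,S_j})_{j\le m}$. Each $b$-light $M$-tuple gives a *link constraint* $(Z_{u_j,S_j})_{j\le M}$. As $k,m,M$ are constants, these can be listed in polynomial time.

Consider an assignment that satisfies all clauses. It is *strong* if each cache constraint has at most $c$ true entries and each link constraint has at most $b$. It is *weak* if each constraint has at least one false entry.

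To decode a weak assignment, we need a true variable at each $u$ whose set is small. The next lemma provides one, with a size bound independent of $k$.

**Lemma 3.** *Let $\mathcal X$ and $\mathcal Z$ be families of subsets of $[k]$ with the following properties, where repetitions are allowed.*

1. *If $S_1,\dots,S_h\notin\mathcal X$, then $[k]\setminus\bigcup_jS_j\in\mathcal Z$.*
2. *For any $m$ members of $\mathcal X$, some label lies in more than $c$ of them.*
3. *For any $M$ members of $\mathcal Z$, some label lies in more than $b$ of them.*

*Then $\mathcal X\cup\mathcal Z$ contains a set of size at most $t$.*

The proof, in Appendix B, walks around a circle of labels and cuts the walk whenever the current piece enters $\mathcal X$. Property 2 forces any $m$ consecutive pieces to wind around the circle at least $c$ times. Windows of $h$ pieces then cover a typical label with frequency at least $hc/m$, which is the source of the first term in (1).

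**Lemma 4.** *If the Label Cover instance has value 1, a strong assignment exists. If its value is less than $\delta$, no weak assignment exists.*

This is proved in Appendix C.

### C. From Constraints to Caches

A variable above occurs in many cache constraints, while a placement variable $x_{vi}$ belongs to a single cache. Moreover, all placement variables along a route concern the same object. Appendix D overcomes both restrictions by replication, and proves the following.

**Lemma 5.** *One can build in polynomial time an access system with two properties. If a strong assignment exists, some placement with $c$ slots per cache leaves at most $b$ misses in every bundle. If no weak assignment exists, every placement with $m-1$ slots per cache leaves $M$ misses in some bundle.*

*Proof of Theorem 2.* Apply Lemmas 4 and 5, and then Lemma 2 with $\mu=M/\beta$. By (4), $\mu>b\ge1$, so an instance of value 1 yields a stable placement. If the value is less than $\delta$, every placement with $c'\le m-1$ slots puts load $M/(\beta\mu)=1$ on some edge of the augmented network. ∎

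Multiplying service rates by $\beta$ has the same effect on loads as dividing demand by $\beta$. Taking $c'=c$ in Theorems 1 and 2 therefore answers the questions of [1].

**Corollary 1.** *Fix $h,c\ge1$ and a rational $\beta\ge1$. For networks of depth at most $h$ with $c$-slot caches, distinguishing $\boldsymbol\lambda\in\Lambda$ from $\boldsymbol\lambda/\beta\notin\Lambda$ takes polynomial time if $h=1$ and $\beta\ge c+1$. In every other case it is NP-hard.*

The same reduction shows that the guarantee of [1] cannot be transferred from the gain to the delay, even when stability is not an issue.

**Corollary 2.** *Fix $c'\ge c\ge1$. Consider plain networks of depth at most 1 with $c$-slot caches that are stable when all caches are empty. Unless P = NP, no polynomial-time algorithm using $c'$ slots and the original service rates attains delay within a factor $2^{|E|}$ of the optimum for $c$ slots.*

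*Proof.* Use the reduction with $h=\beta=1$, but set $\mu=M+\zeta$, where $\zeta=2^{-|E|}/|E|$. The empty placement is stable. If the value is 1, some placement has all loads at most $b/\mu\le(M-1)/M$, and hence $C(\mathbf x)<|E|M$. If the value is less than $\delta$, every placement with $c'$ slots has $C(\mathbf x)\ge\phi(M/\mu)=M/\zeta=2^{|E|}|E|M$. ∎

## VI. Beyond Constant Cache Sizes

Theorem 2 keeps $c$ fixed as the network grows. One might hope that larger caches, for which randomized rounding concentrates, permit a better tradeoff. They do not. Let $n=|V|+|E|+|\mathcal C|+|\mathcal R|$.

**Theorem 4.** *Fix $h\ge1$, $\gamma\in(0,1)$, and rationals $\alpha,\beta\ge1$ with $h/\alpha+1/\beta>1$. For plain networks of depth at most $h$ whose caches have $c\ge n^{1-\gamma}$ slots, it is NP-hard to distinguish $\boldsymbol\lambda\in\Lambda$ from the case that the $(\lfloor\alpha c\rfloor,\beta)$-augmented network has no stable placement.*

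This is tight. If $h/\alpha+1/\beta\le1$, then $c'=\lfloor\alpha c\rfloor$ satisfies (1), and Theorem 1 applies.

The proof, in Appendix F, replaces Lemma 3 by a statement about dense sets. Let $p=D'/D\le1/h$, where $D',D$ are positive integers. For $\omega\in\mathbb Z_D^k$, write
$$S(\omega)=\{a\in[k]:\omega_a\in\{0,\dots,D'-1\}\}.$$

**Lemma 6.** *Let $A\subseteq\mathbb Z_D^k$ have density at least $\eta\in(0,1)$. There are a set $L\subseteq[k]$ with $|L|\le\ln(1/\eta)/(2\eta^2)$ and a random tuple $(\omega^1,\dots,\omega^h)\in A^h$ such that*
$$\mathbf P\big[a\notin S(\omega^1)\cup\dots\cup S(\omega^h)\big]\le1-hp+h\eta\qquad\text{for all }a\notin L .$$

Thus, outside a few labels, any dense set supplies $h$ members that cover almost as well as disjoint sets would. The proof is in Appendix E.

## VII. Conclusions

For fixed routes and static placements, (1) separates two very different outcomes. On one side, a polynomial-time algorithm nearly matches the optimal delay. On the other, it cannot guarantee any finite delay unless P = NP.

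Our reductions use the freedom, allowed in [1], to send requests for one object from a node along different next hops. We leave open the exact frontier when each object's routes must form a tree. We also do not treat placements that change over time, or routes that are chosen jointly with the placement.

## Appendix A. Proof of Theorem 1

We may assume that $1/\varepsilon$ is a positive integer. Choose $s\ge1$, polynomial in the input size, so that $2^s$ is at least a common denominator of all ratios $\lambda^r/\mu_e$. Every stable placement then has all its loads in $\{0\}\cup[2^{-s},1-2^{-s}]$.

Define $\theta_j\in(0,1)$ by $\phi(\theta_j)=2^{-s}(1+\varepsilon)^j$ for $j=0,\dots,j^*$, where $j^*=O(s/\varepsilon)$ is the first index at which this value is at least $2^s$. These numbers are rational, with $\theta_0<2^{-s}$ and $\theta_{j^*}>1-2^{-s}$. Let $\hat\phi$ interpolate $\phi$ linearly at $0,\theta_0,\dots,\theta_{j^*}$. Then $\hat\phi$ is convex and $\hat\phi\ge\phi$. Moreover, $\hat\phi\le(1+\varepsilon)\phi$ on $\{0\}\cup[\theta_0,\theta_{j^*}]$.

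Minimize $\sum_e\hat\phi(\tilde\rho_e)$ subject to (3) and $\tilde\rho_e\le\theta_{j^*}$. This is a linear program of polynomial size. Every stable placement $\mathbf x^*$ gives a feasible point of value at most $(1+\varepsilon)C(\mathbf x^*)$. So if the program is infeasible, then $\boldsymbol\lambda\notin\Lambda$.

Otherwise, round an optimal solution by Lemma 1. The augmented loads are at most $\tilde\rho_e<1$, and the expected number of packets is at most $\sum_e\phi(\tilde\rho_e)\le\sum_e\hat\phi(\tilde\rho_e)$. Dividing by $\|\boldsymbol\lambda\|_1$ gives the delay bound. ∎

## Appendix B. Proof of Lemma 3

Suppose that every member of $\mathcal X\cup\mathcal Z$ has more than $t$ elements.

**Claim.** *Let $H\subseteq[k]$ have size at most $(J-1)(m+h)$. There are $T_1,\dots,T_m\in\mathcal Z$ and a set $B\subseteq[k]\setminus H$ with $|B|<m+h$ such that each label outside $B$ lies in at most $m-hc$ of the $T_s$.*

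*Proof of the claim.* Every set $S\supseteq[k]\setminus H$ belongs to $\mathcal X$. Otherwise, Property 1 with $S_1=\dots=S_h=S$ would put a subset of $H$ in $\mathcal Z$. In particular, $[k]\setminus H$ is nonempty.

Call an index $j$ *marked* if it is congruent modulo $m$ to one of $h,2h,\dots,ch$. As $hc\le m$, any $m$ consecutive indices include exactly $c$ marked ones, and any $h$ consecutive indices include at most one. Put $H_j=H$ if $j$ is marked, and $H_j=\emptyset$ otherwise. In both cases $H_j\notin\mathcal X$, since $|H_j|\le t$.

Arrange $[k]\setminus H$ on a circle and walk around it repeatedly. Cut the walk into consecutive segments $I_1,\dots,I_{m+h-1}$, ending $I_j$ at the first step at which $H_j\cup I_j\in\mathcal X$. Each segment is nonempty. It ends within one turn, so it repeats no label. Let $a_j$ be its last label, and set
$$S_j=(H_j\cup I_j)\setminus\{a_j\},\qquad B=\{a_1,\dots,a_{m+h-1}\}.$$
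By the stopping rule, $S_j\notin\mathcal X$.

Consider $m$ consecutive sets $H_j\cup I_j$. Each label of $H$ lies in exactly $c$ of them. By Property 2, some label of the circle must therefore lie in at least $c+1$ of them. These segments thus include $c$ full turns, so every label of the circle lies in at least $c$ of them. Consequently,
$$\text{each }a\in[k]\setminus B\text{ lies in at least }c\text{ of any }m\text{ consecutive }S_j. \tag{6}$$

For $s=1,\dots,m$, let $T_s=[k]\setminus(S_s\cup\dots\cup S_{s+h-1})$. Property 1 gives $T_s\in\mathcal Z$.

The sets $S_s,\dots,S_{s+h-1}$ are pairwise disjoint. Indeed, at most one of their indices is marked, so they do not overlap in $H$. If two shared a label of the circle, the segments $I_s,\dots,I_{s+h-1}$ would include a full turn. Then $T_s\subseteq H\cup B$, so $|T_s|\le t$, contrary to our assumption.

By disjointness and (6), each $a\notin B$ satisfies
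$$|\{s:a\notin T_s\}|=\sum_{d=0}^{h-1}\sum_{s=1}^m\mathbf 1[a\in S_{s+d}]\ge hc .$$
This proves the claim.

Apply the claim $J$ times, each time taking $H$ to be the union of the sets $B$ obtained so far. The size condition holds in every round, and the $J$ sets $B$ are pairwise disjoint. We obtain $Jm=M$ members of $\mathcal Z$. Each label belongs to $B$ in at most one round, so it lies in at most $(J-1)(m-hc)+m=b$ of them. This contradicts Property 3. ∎

## Appendix C. Proof of Lemma 4

If $\sigma$ satisfies every edge, make $X_{u,S}$ and $Z_{u,S}$ true exactly when $\sigma(u)\in S$. All clauses (5) hold, and the assignment is strong by the definition of lightness.

Now take a weak assignment. For $u\in U$, let $\mathcal X_u$ and $\mathcal Z_u$ consist of the sets $S$ for which $X_{u,S}$, respectively $Z_{u,S}$, is true. The clauses give Property 1 of Lemma 3. A tuple $(u,S_j)_j$ in which each label lies in at most $d$ sets is $d$-light, so the constraints give Properties 2 and 3. Hence there is a set $L_u\in\mathcal X_u\cup\mathcal Z_u$ with $|L_u|\le t$. It is nonempty, since copies of $\emptyset$ would violate Property 2 or 3.

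Fix $w\in W$. Take a maximal collection of its neighbors $u$ whose images $\pi_{uw}(L_u)$ are pairwise disjoint. Any tuple of distinct pairs $(u,L_u)$ from this collection is 1-light, and so both $c$-light and $b$-light. Therefore, fewer than $m$ of these neighbors have $L_u\in\mathcal X_u$, and fewer than $M$ have $L_u\in\mathcal Z_u$.

The union $L_w$ of their images thus has size at most $(m+M)t$. By maximality, it meets $\pi_{uw}(L_u)$ for every neighbor $u$ of $w$. Label every vertex independently and uniformly from its list. Each edge is satisfied with probability at least $1/((m+M)t^2)=\delta$, so the value is at least $\delta$. ∎

## Appendix D. Proof of Lemma 5

**Construction.** Create $hm$ objects for each clause (5). An *occurrence* is a pair $(i,j)$, where $i$ is an object and $j\in[h]$. Its variable is the $j$-th cache variable in the clause of $i$.

- Create a cache for every $m$-tuple of occurrences whose objects are distinct and whose variables form a cache constraint. We say that the cache *hosts* these occurrences.
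- Create a route $(i,\{v_1,\dots,v_h\})$ whenever $v_j$ hosts $(i,j)$ for each $j$. The variable of this route is the link variable in the clause of $i$.
- Create a bundle for every $M$-tuple of routes whose variables form a link constraint.

Since $h,m,M$ are constants, the construction takes polynomial time.

**Completeness.** Given a strong assignment, let each cache store the objects of those hosted occurrences whose variables are true. It stores at most $c$ objects. If a route misses, all cache variables of its clause are false, so its link variable is true. Hence each bundle has at most $b$ misses.

**Soundness.** Take a placement with at most $m-1$ objects per cache in which no bundle has $M$ misses. Call an occurrence $(i,j)$ *saturated* if every cache hosting it stores $i$. Make a cache variable true if it has saturated occurrences in at least $m$ distinct objects. Make a link variable true if some route with that variable misses. We verify that this assignment is weak.

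If all entries of a cache constraint were true, we could greedily choose saturated occurrences of them in $m$ distinct objects. The cache created for this tuple would store $m$ objects, which is impossible.

If all entries of a link constraint were true, choosing a missing route for each entry would give a bundle with $M$ misses.

Finally, consider a clause whose cache variables are all false. At most $h(m-1)$ of its $hm$ objects have a saturated occurrence, so some object $i$ has none. For each $j$, there is then a cache $v_j$ that hosts $(i,j)$ and does not store $i$. The route $(i,\{v_1,\dots,v_h\})$ misses. The clause is therefore satisfied by its link variable. ∎

## Appendix E. Proof of Lemma 6

We use Marton's coupling [16] of a uniform $\omega\in A$ with a uniform $\xi\in\mathbb Z_D^k$. Generate the coordinates in order. At step $a$, given the past, couple the conditional law $Q_a$ of $\omega_a$ given $\omega_1,\dots,\omega_{a-1}$ maximally with the uniform law $\upsilon$ on $\mathbb Z_D$. Both vectors then have the required distributions.

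The probability $d_a=\mathbf P[\omega_a\ne\xi_a]$ equals the expected total variation distance between $Q_a$ and $\upsilon$. Jensen's inequality, Pinsker's inequality, and the chain rule for relative entropy give
$$\sum_a d_a^2\le\frac12\sum_a\mathbb E\,\mathrm{KL}(Q_a\|\upsilon)=\frac12\ln\frac{D^k}{|A|}\le\frac12\ln\frac1\eta .$$
So $L=\{a:d_a>\eta\}$ has the claimed size.

Draw a uniform $\xi^1$, and obtain $\xi^j$ by subtracting $(j-1)D'$ from every coordinate. Each $\xi^j$ is uniform. Since $hD'\le D$, the sets $S(\xi^1),\dots,S(\xi^h)$ are disjoint, and their union contains any given label with probability $hp$.

Draw $\omega^j\in A$ from the coupling, conditionally on $\xi=\xi^j$. If a label $a$ lies in no $S(\omega^j)$, then either it lies in no $S(\xi^j)$ or $\omega^j_a\ne\xi^j_a$ for some $j$. For $a\notin L$, this has probability at most $1-hp+h\eta$. ∎

## Appendix F. Proof of Theorem 4

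**Parameters.** Since $h/\alpha+1/\beta>1$, there is a rational $p=D'/D$ with
$$\frac{1-1/\beta}{h}<p<\min\Big\{\frac1\alpha,\frac1h\Big\}.$$
Choose a rational $\eta>0$ such that $\alpha p\le1-2\eta$ and
$$\theta:=1-hp+(h+2)\eta<1/\beta .$$
Let $t=\lceil\ln(1/\eta)/(2\eta^2)\rceil$, and apply Theorem 3 with $\delta=\eta^2/t$ to obtain $k$. Fix an integer $M>\max\{\beta,\ln k/(2\eta^2)\}$.

**Construction.** Number the $N=|W|D^k$ *points* $(w,\omega)\in W\times\mathbb Z_D^k$ by the elements of $\mathbb Z_N$. Create $N$ caches, also indexed by $\mathbb Z_N$. For each shift $s\in\mathbb Z_N$, create $K$ objects, where $K$ is chosen below. For an object with shift $s$, point number $\nu$ is *located* at cache $\nu+s$. Each cache has $c=pNK$ slots; note that $pN$ is a positive integer.

A *probe* is a tuple $(w,\omega^1,\dots,\omega^h)$, and its *residual* is $T=[k]\setminus\bigcup_jS(\omega^j)$. For each object, a probe defines the route through the caches at which the points $(w,\omega^j)$ are located.

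Call an $M$-tuple of probes, with vertices $w_\ell$ and residuals $T_\ell$, *balanced* if the $w_\ell$ have a common neighbor $u$ such that
$$|\{\ell:\pi_{uw_\ell}(a)\in T_\ell\}|\le\theta M\qquad\text{for every }a\in[k]. \tag{7}$$
Create one bundle for each object and each balanced tuple. Apply Lemma 2 with $\mu=M/\beta>1$.

The resulting network has $n\le Kq$, where $q$ is an integer that is polynomial in the Label Cover size and independent of $K$. Taking $K=q^{\lceil1/\gamma\rceil}$ gives $n^{1-\gamma}\le K^{1-\gamma}q\le K\le c$, and the reduction remains polynomial.

**Completeness.** Let $\sigma$ satisfy every edge. Store each object at the locations of the points $(w,\omega)$ with $\sigma(w)\in S(\omega)$. There are $pN$ such points, and each is located at a given cache for exactly $K$ objects. Hence each cache stores exactly $c$ objects.

A route misses only if $\sigma(w)$ lies in the residual of its probe. By (7) with $a=\sigma(u)$, each bundle has at most $\theta M<\mu$ misses. The placement is stable.

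**Soundness.** Suppose that the value is less than $\delta$, and take any placement with at most $\alpha c$ objects per cache. There are $NK$ objects, so some object $i$ is stored in at most $\alpha pN\le(1-2\eta)N$ caches.

Let $A_w$ be the set of $\omega$ such that the cache at which $(w,\omega)$ is located for $i$ does not store $i$. The average density of the sets $A_w$ is at least $2\eta$. Call $w$ *dense* if $A_w$ has density at least $\eta$. At least an $\eta$ fraction of $W$ is dense. By regularity, at least an $\eta$ fraction of the edges have a dense endpoint.

For each dense $w$, Lemma 6 gives a list $L_w$ of size at most $t$ and a random probe at $w$. The route of this probe for object $i$ always misses.

We claim that some $u\in U$ has a dense neighbor and satisfies the following condition: for every $a\in[k]$, at most an $\eta$ fraction of its dense neighbors $w$ have $\pi_{uw}(a)\in L_w$. If not, give each $u$ with a dense neighbor a label violating the condition. Label each dense $w$ uniformly from $L_w$ when that list is nonempty, and label the other vertices arbitrarily. The expected fraction of satisfied edges is at least $\eta^2/t=\delta$, a contradiction.

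Fix such a $u$. Choose one of its dense neighbors $w$ uniformly, and draw the random probe at $w$. For every $a\in[k]$, its residual $T$ satisfies
$$\mathbf P[\pi_{uw}(a)\in T]\le\eta+(1-hp+h\eta)=\theta-\eta .$$
Draw $M$ probes independently in this way. By Hoeffding's inequality and a union bound, (7) fails with probability at most $ke^{-2\eta^2M}<1$.

Hence some balanced tuple consists entirely of probes whose routes for $i$ miss. The edge of that bundle has load $M/(\beta\mu)=1$ in the augmented network, so the placement is unstable. ∎

## References

[1] M. Mahdian, A. Moharrer, S. Ioannidis, and E. Yeh, "Kelly cache networks," *INFOCOM*, 2019. arXiv:1901.04092.

[2] F. P. Kelly, *Reversibility and Stochastic Networks*. Wiley, 1979.

[3] G. Özcan, A. Moharrer, and S. Ioannidis, "Submodular maximization via Taylor series approximation," arXiv:2101.07423, 2021.

[4] K. Kamran, A. Moharrer, S. Ioannidis, and E. Yeh, "Rate allocation and content placement in cache networks," arXiv:2101.03441, 2021.

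[5] Y. Li and S. Ioannidis, "Universally stable cache networks," *INFOCOM*, 2020.

[6] Y. Li, Y. Zhang, S. Ioannidis, and J. Crowcroft, "Jointly optimal routing and caching with bounded link capacities," arXiv:2302.02508, 2023.

[7] T. Xie, S. Thakkar, T. He, P. McDaniel, and Q. Burke, "Joint caching and routing in cache networks with arbitrary topology," *IEEE Trans. Parallel Distrib. Syst.*, 34(8), 2023.

[8] K. Shanmugam, N. Golrezaei, A. G. Dimakis, A. F. Molisch, and G. Caire, "FemtoCaching: Wireless content delivery through distributed caching helpers," *IEEE Trans. Inf. Theory*, 59(12), 2013.

[9] S. Ioannidis and E. Yeh, "Adaptive caching networks with optimality guarantees," *SIGMETRICS*, 2016.

[10] J.-H. Lin and J. S. Vitter, "ε-approximations with minimum packing constraint violation," *STOC*, 1992.

[11] P. Austrin, V. Guruswami, and J. Håstad, "(2+ε)-Sat is NP-hard," *SIAM J. Comput.*, 46(5), 2017.

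[12] M. Ficak, M. Kozik, M. Olšák, and S. Stankiewicz, "Dichotomy for symmetric Boolean PCSPs," *ICALP*, 2019.

[13] A. Brandts, M. Wrochna, and S. Živný, "The complexity of promise SAT on non-Boolean domains," *ICALP*, 2020. Full version: arXiv:1911.09065.

[14] I. Dinur and S. Safra, "On the hardness of approximating minimum vertex cover," *Ann. of Math.*, 162(1), 2005.

[15] I. Dinur, V. Guruswami, S. Khot, and O. Regev, "A new multilayered PCP and the hardness of hypergraph vertex cover," *SIAM J. Comput.*, 34(5), 2005.

[16] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, 32(3), 1986.

[17] S. Khot and O. Regev, "Vertex cover might be hard to approximate to within 2−ε," *J. Comput. Syst. Sci.*, 74(3), 2008.

[18] OpenAI, "The factor-two hardness threshold for vertex cover," preprint, github.com/openai/math, 2026.

[19] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, 45(3), 1998.

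[20] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, 27(3), 1998.
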